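# DETERMINING A DEAD-END FLOW IN A SHALLOW NETWORK BY FEW SWEEPS

Claude

*Autonomous unpublished manuscript*

In an acyclic network with $p$ arcs, depth $k$ and arbitrary real capacities, an exact dead-end (blocking) flow is constructed in $O(k^3\log^3p)$ sweeps through the layers, or in an expected $O(k^2\log^4p)$ sweeps with randomization. A sweep sends $O(1)$ numbers over each arc, and a vertex may use arithmetic, comparisons and the binary exponent of a number. For integer capacities at most $C$, an integral dead-end flow is found deterministically in $O(k^2\log^4(pC))$ rounds of communication between neighbours.

**1.** Let $G=[V;U]$ be a network with $n$ vertices, $p\ge2$ arcs and capacities $c(u)>0$. Its vertices form nonempty layers $O_0=\{s\},O_1,\dots,O_k=\{t\}$. Every arc leads to a later layer, and every vertex lies on an $s$–$t$ path. The manuals of shortest paths in [1], [2] are of this kind. A flow is *dead-end* if every $s$–$t$ path contains an arc that it saturates.

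Karzanov [1] finds such a flow by passing through the layers repeatedly, and bounds the number of iterations by $n-2$. His method can need that order of iterations already for $k=3$. Take arcs $(s,x)$ and $(x,y_i)$ of capacity $m$ and arcs $(y_i,t)$ of capacity 1, for $i=1,\dots,m$. In any order of the lists, $m-1$ of the $y_i$ are balanced one after another. We ask whether another way of distributing the flow makes the number of passes depend, up to logarithms, only on the number of layers, whatever the capacities.

Each vertex knows $p$, $k$, its layer and its own arcs, which carry distinct numbers of $O(\log p)$ bits. In one *round* it may send $O(1)$ numbers over each of these arcs, in either direction. It can do arithmetic, compare numbers, and find $\lfloor\log_2x\rfloor$ and the corresponding power of 2. A *sweep* consists of $k$ rounds in which the layers act in succession, forward or backward. A completion in [1] is part of a forward sweep, and a balancing is part of a backward one.

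**Theorem 1.** *For arbitrary real capacities a dead-end flow can be found*

a) *deterministically, in $O(k^3\log^3p)$ sweeps;*

b) *by a randomized algorithm that never errs, in an expected $O(k^2\log^4p)$ sweeps.*

**Theorem 2.** *For integer capacities at most $C$, an integral dead-end flow can be found deterministically, with messages of $O(\log(pC))$ bits,*

a) *in $O(k^2\log^4(pC))$ rounds;*

b) *in $O(k^4\log^4p)$ rounds, however large $C$ is.*

For real capacities the parallel algorithms of [3], [4] take time $O(n\log n)$; see also the recent account in [5]. The case $k=3$ has been treated with randomization in [6] and, for unbounded middle arcs, in [7]. Unit capacities are treated with randomization in [8].

The closest results are those of Cohen [9] and of Haeupler, Hershkowitz and Saranurak [10], whose bounds depend on the size of the capacities. For polynomially bounded integer capacities, [10] obtains integral blocking flows in time polynomial in $k$, at least cubic, and its deterministic distributed algorithm also needs a cycle cover. Theorem 2a reduces the exponent to 2 and needs no cover. Theorems 1 and 2b remove the dependence of the number of rounds on the capacities. The sequential bounds are not improved.

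Lemma 3 below is a form of the path-counting method of [9], [10]. Disregarding arcs of abundant capacity is a standard device [11]. The derandomization follows [12], the count of small sets in §5 is in the spirit of [13], and §6 uses the bitwise rounding of [9] with long trails cut as in [14]. The steps specific to this note are Lemma 4, which treats all orders of magnitude at once, and Lemma 5, which turns near saturation into exact saturation.

**2.** Let $P$ be the least power of 2 with $P\ge\max\{2p,64\}$. For $1\le l\le k$, let $\Gamma_l$ be the set of arcs from the layers before $O_l$ to the remaining layers. Every $s$–$t$ path has exactly one arc in $\Gamma_l$, and every arc lies in some $\Gamma_l$. Communication always uses the original graph. In particular, two sweeps suffice to add up numbers held by the vertices and announce the sum.

In Lemmas 1 and 3 we allow several sources, which have no incoming arcs, and several sinks, which have no outgoing arcs. For a function $g\ge0$ on the arcs, let $I(g)$ be the sum of $|\text{inflow}-\text{outflow}|$ over all other vertices.

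**Lemma 1.** *Two sweeps produce a flow $f\le g$ such that $\sum_{u\in\Gamma_l}(g(u)-f(u))\le I(g)$ for every $l$. If the values of $g$ are multiples of $\gamma$, so are those of $f$.*

*Proof.* In a backward sweep, each nonterminal vertex with a surplus lowers its incoming arcs, one after another, until it is balanced. The amount removed from the arcs entering a vertex is at most its original surplus plus the amount removed from the arcs leaving it. Summing over $O_l,\dots,O_k$ shows that $\Gamma_l$ loses at most the total original surplus. No shortage has grown. A symmetric forward sweep removes the shortages and creates no surplus. ∎

We allow capacities $0$ and $\infty$, provided every $s$–$t$ path has an arc of finite capacity. The *width* of a path is its least capacity. Let $a(x)$ and $z(x)$ be the greatest widths of paths from $s$ to $x$ and from $x$ to $t$, with $a(s)=z(t)=\infty$. The greatest width of an $s$–$t$ path through $u=(x,y)$ is

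$$b(u)=\min\{a(x),c(u),z(y)\}.$$

Two sweeps compute these numbers. Each vertex notes an incoming arc that attains $a$ and an outgoing arc that attains $z$, and the noted arcs form two trees. Following them from the two ends of $u$ gives the *canonical path* $\xi(u)$, of width $b(u)$.

To *reduce* the network is to delete the arcs with $b(u)=0$ and to set $c(u)=\infty$ wherever $c(u)>Pb(u)$.

**Lemma 2.** *Reduction preserves the widths of the remaining paths. A dead-end flow of the reduced network is a dead-end flow of the original one.*

*Proof.* An arc of least capacity on a path has $b(u)\ge c(u)$, so its capacity is not raised. A flow of the reduced network is a sum of at most $p$ path flows, each at most the width of its path. An arc whose capacity was raised therefore carries at most $pb(u)$, which is less than its old capacity. Finally, a path that has lost an arc contained an arc of capacity 0. ∎

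In a reduced network every finite arc satisfies $b(u)\le c(u)\le Pb(u)$.

**3. Almost dead-end flows.**

**Lemma 3.** *Let $\eta>0$ and let all capacities be at most $H\eta$, where $H\ge2$. In $O(k\log^2(PH))$ sweeps, with messages of $O(\log(PH))$ bits, one can find a flow $f$ whose values are multiples of $\gamma=\eta P^{-2}$, such that*

1) *every path from a source to a sink has an arc with $c(u)-f(u)<\eta$;*

2) *$c(u)-f(u)\ge\eta/2$ wherever $f(u)>0$.*

*The schedule depends only on $k,P,H$, and the terminals do not communicate with one another.*

*Proof.* Start with $f=0$, and write $r=c-f$ and $w(u)=\lfloor r(u)/\eta\rfloor$. Let $\sigma(u)$ be the sum, over all source–sink paths through $u$, of the product of the weights $w$ of the other arcs of the path. It is an integer at most $(PH)^k$, and it can only decrease as $f$ grows.

For $u=(x,y)$ we have $\sigma(u)=F^-(x)F^+(y)$, where $F^-$ and $F^+$ are the weighted numbers of paths from the sources and to the sinks. Each is computed by one sweep.

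We keep a power of two $\lambda$ such that

$$\lambda\sigma(u)\le\tfrac12\quad\text{whenever } w(u)>0. \tag{1}$$

Initially $\lambda$ is the largest power of two not exceeding $(PH)^{-k}/2$. The function $\varphi=\lambda\eta w\sigma$ is a sum of path flows, and $\varphi\le r/2$ by (1).

One *step* is as follows. Compute $F^\pm$ in floating point with mantissas of $O(\log(PH))$ bits, rounding down. The relative errors accumulate over $O(p)$ roundings. We thus obtain a function $g\ge0$, with values that are multiples of $\gamma$, such that $\varphi-2\gamma\le g\le\varphi$. Then $I(g)\le4p\gamma$. Lemma 1 gives a flow $\psi\le\varphi$ with

$$\psi\ge\varphi-(4p+2)\gamma\ge\varphi-\eta/16.$$

Add $\psi$ to $f$. An arc receives flow only when $r\ge\eta$, and it then loses at most half of $r$. This proves 2).

If $w(u)>0$ and $\lambda\sigma(u)>1/4$, then $\psi(u)\ge\eta w(u)/8>r(u)/16$. Since $\sigma$ does not increase, after $\lceil16\ln H\rceil+1$ steps no such arc remains. We may then double $\lambda$ and keep (1).

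After $O(k\log(PH))$ doublings $\lambda=1$. Now (1) says that $\sigma(u)=0$ whenever $w(u)>0$. Hence every source–sink path has an arc of weight 0, which is 1). ∎

**4. Description of the algorithm.** Each iteration reduces the network, constructs a flow, adds it to the answer and subtracts it from the capacities. Let $\Phi$ be the number of finite arcs after the reduction. It never increases. When $\Phi=0$ no $s$–$t$ path remains, and the answer is a dead-end flow by Lemma 2. Within an iteration, $c,a,z,b,\xi$ refer to the reduced network at its start.

*Targets.* For a finite arc $e$, let its *scale* $\theta(e)$ be the power of $P$ with $\theta(e)\le c(e)<P\theta(e)$. Choose $l$ and a residue modulo 13 so as to maximize the size of the set $T$ of finite arcs of $\Gamma_l$ whose scale has an exponent with that residue. This takes $O(k)$ sweeps, and

$$|T|\ge\Phi/(13k).$$

The arcs of $T$ are the *targets*. Each has $b(e)\ge\theta(e)/P$.

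*Reserves.* For every arc $u$, send the amount $b(u)P^{-2}$ along $\xi(u)$, and call it the *reserve* of $u$. The amounts add up along the two trees in $O(1)$ sweeps. Their sum $d$ satisfies $d\le c/P$.

**Lemma 4.** *In $O(k\log^2p)$ sweeps one can find a flow $f$, with $d\le f\le c$, such that every $s$–$t$ path through a target $e$ has an arc with $c(u)-f(u)<\theta(e)P^{-9}$.*

*Proof.* Call the layers before $O_l$ *left* and the others *right*. Let $\theta$ run through the powers of $P$ whose exponents have the chosen residue, and put $\eta=\theta P^{-9}$.

A left vertex is *$\theta$-inner* if $\eta\le a(x)<\theta P^4$, and it is a *$\theta$-source* if $a(x)\ge\theta P^4$. Define $\theta$-inner right vertices and *$\theta$-sinks* in the same way from $z$. The network $G_\theta$ has these sources and sinks and consists of

- the targets of scale $\theta$;
- the arcs entering $\theta$-inner left vertices;
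- the arcs leaving $\theta$-inner right vertices.

Its capacities are $c_\theta=\min\{c-d,\theta P^4\}$.

Different values of $\theta$ differ by a factor of at least $P^{13}$. So a vertex is inner for at most one $\theta$, and an arc lies in at most one $G_\theta$. We can therefore apply Lemma 3 to all the $G_\theta$ simultaneously, with $H=P^{13}$. Let $f_\theta$ be the resulting flows. Each unit of $f_\theta$ crosses a target of scale $\theta$. Hence the flows $f_{\theta'}$ with $\theta'\le\theta$ have total value less than $P^2\theta$.

Extend each $f_\theta$ along the noted arcs, from $s$ to its sources and from its sinks to $t$. The extensions of all scales are added together along the trees. Let $f$ be the sum of $d$ and the extended flows.

We check that $f\le c$. Suppose that extensions use a left arc $u$, and let $\theta'$ be the largest of their scales. They put less than $P^2\theta'$ on $u$. Both $c(u)$ and the value of $a$ at the head of $u$ are at least $\theta'P^4$.

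- If no $f_\theta$ uses $u$, then $f(u)\le c(u)(P^{-1}+P^{-2})$.
- If some $f_\theta$ uses $u$, its head is $\theta$-inner, so $\theta'\le\theta P^{-13}$. The extensions then contribute less than $\theta P^{-11}<\eta/2$, and Lemma 3 has left this much room.

Right arcs are treated symmetrically. On an arc used by no extension, $f\le c$ is immediate.

Now suppose that a path through a target of scale $\theta$ has $c-f\ge\eta$ on every arc. Then $a\ge\eta$ at its left vertices and $z\ge\eta$ at its right vertices. Its part from the last $\theta$-source to the first $\theta$-sink lies in $G_\theta$, and so has an arc with $c_\theta-f_\theta<\eta$. Since $f_\theta<P^2\theta$, on this arc $c_\theta=c-d$. Thus $c-f<\eta$ there, a contradiction. ∎

Call a target *tight* if $c(e)-f(e)\le\theta(e)P^{-8}$. By Lemma 4, any other target has residual capacity more than $P$ times the residual width of every path through it. The next reduction deletes it or makes it infinite. So if at least half of the targets are not tight, we end the iteration with the flow $f$.

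Otherwise let $S$ be the set of tight targets, and put $N=|S|>|T|/2$. We choose a set $R\subseteq S$ and withdraw from $f$ the reserves of its arcs. This does not change $f$ on $S\setminus R$. We then perform one or more exact steps. The choice of $R$ and the number of steps are specified in §5.

*Exact step.* Let $K$ be the set of arcs saturated by the earlier steps of this iteration. Define

$$D(K)=\{e\in S:\ \text{every $s$–$t$ path through $e$ that avoids $K$ has width}<\theta(e)P^{-4}\}.$$

Widths here are taken with respect to $c$, so $D(K)$ depends only on $c$, $S$ and $K$. Note that $D(\varnothing)=\varnothing$.

Each step *retires* some arcs of $S$. An arc of $S$ is *active* if it is not retired and lies in neither $R$ nor $D(K)$. Let $Q$ be the set of active arcs. For $e\in Q$, let $\xi_K(e)$ be its canonical path in the network with $K$ deleted.

Rank the active arcs by scale, breaking ties by their numbers. The *owner* of an arc $u$ is the highest-ranked $e\in Q$ with $u\in\xi_K(e)$, if there is one.

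Walk along $\xi_K(e)$ from $e$ towards $t$. If an arc with an owner other than $e$ occurs, the owner of the first such arc is a *parent* of $e$. From that arc on, the path of the parent coincides with that of $e$, since both follow the same tree. Walking towards $s$ defines at most one more parent. Thus $\xi_K(e)$ consists of its *own part*, the segment around $e$ that $e$ owns, and of arcs on the paths of its parents.

Call $A\subseteq Q$ *independent* if no member owns an arc on the path of another member. Given such a set, the step does the following.

1°. For each $e\in A$ and each parent $o$ of $e$, subtract $2\theta(e)P^{-8}$ from $f$ along $\xi_K(o)$.

2°. For each $e\in A$, find the least residual capacity $\delta_e$ on $\xi_K(e)$. Then add all the $\delta_e$ along their paths simultaneously.

3°. Retire the members of $A$ and their parents.

**Lemma 5.** *After the step, $f$ is a flow with $0\le f\le c$, and it is unchanged on $K$. The own parts of the members of $A$ are disjoint, and each contains a saturated arc. At most $3|A|$ arcs are retired, and $f$ changes on no other arc of $\Gamma_l$. Given $A$, the step takes $O(1)$ sweeps.*

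*Proof.* All the paths used avoid $K$ and cross $\Gamma_l$ at arcs that the step retires. By induction, therefore, every active arc is still tight.

We first check that $f\ge0$. Suppose that a subtraction on behalf of $e$ passes through $u$. It follows a path of width at least $\theta(o)P^{-4}\ge\theta(e)P^{-4}$, so its amount is at most $2b(u)P^{-4}$. There are at most $2p\le P$ subtractions in the whole iteration. Together they remove at most $2b(u)P^{-3}$ from $u$, which is less than half of the reserve of $u$. That reserve has not been withdrawn, because $u\notin R$.

By independence no parent belongs to $A$. So 1° does not change the flow on any $e\in A$, and $\delta_e\le\theta(e)P^{-8}$. On each arc of $\xi_K(e)$ outside its own part, 1° has freed at least $2\theta(e)P^{-8}>\delta_e$ on behalf of $e$. Consequently the minimum $\delta_e$ is attained in the own part.

No other member's path meets this own part. Hence 2° saturates one of its arcs and overloads none. An arc in no member's own part receives from each member at most what was freed for that member. Thus $f\le c$.

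Owners, the minima $\delta_e$ and the loads are computed by taking maxima, minima and sums along the two trees. A request for a subtraction travels along the own part of $e$, and then along the own part of the parent to the parent itself. Requests that meet are added together. ∎

**5. Estimate of the number of sweeps.** Choose $j$ with $2k\le2^j<4k$, and put $q=2^{-j}$. Mark each active arc with probability $q$, pairwise independently. Let $A$ consist of the marked arcs $e$ for which no other owner of an arc of $\xi_K(e)$ is marked. This set is independent, and it is found in $O(1)$ sweeps.

Let $Y$ be the number of marked arcs minus the number of pairs $(e,o)$ of distinct marked arcs in which $o$ owns an arc of $\xi_K(e)$. A path has at most $k$ arcs, so

$$|A|\ge Y,\qquad \mathbf E\,Y\ge|Q|\,q(1-kq)\ge|Q|/(8k). \tag{2}$$

*Proof of Theorem 1a.* Take $R=\varnothing$ and perform one exact step, for which $Q=S$. We choose the marks deterministically.

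In $O(k)$ sweeps the tail of each $e\in Q$ learns the owners along $\xi(e)$, which are passed down the two trees. Regard the numbers of the arcs as binary vectors. Mark an arc when a random affine map to $\mathbb F_2^j$ takes its number to zero. These marks are pairwise independent, and the map is specified by $O(\log^2p)$ bits.

Fix these bits one at a time so that the conditional expectation of $Y$ does not decrease. The conditional expectation of each term is found at the tail of its arc $e$ by solving a linear system over $\mathbb F_2$. Each bit therefore costs $O(1)$ sweeps. By (2) we obtain $|A|\ge N/(8k)$.

By Lemma 5, at least $|A|$ finite arcs become saturated. Whether or not an exact step was needed, the iteration thus lowers $\Phi$ by at least

$$|T|/(16k)\ge\Phi/(208k^2).$$

There are $O(k^2\log p)$ iterations, each of $O(k\log^2p)$ sweeps. ∎

*Proof of Theorem 1b.* Put each arc of $S$ into $R$ independently with probability $1/2$. Let $M=N/(200\log_2P)$. Perform exact steps, with fresh independent marks, until $|K|\ge M$ or $|Q|<N/8$.

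By (2), each step performed has conditional expectation $\mathbf E|A|\ge N/(64k)$. The sets $A$ are disjoint subsets of $S$, so the expected number of steps is at most $64k$.

We claim that with probability at least $1/4$ the iteration lowers $\Phi$ by at least $M$. Consider two conditions on $R$:

(i) $|S\setminus R|\ge N/2$;

(ii) every set $K'$ of fewer than $M$ arcs with $|D(K')|\ge N/4$ has $|D(K')\cap R|\ge N/16$.

Condition (i) has probability at least $1/2$. If $M\le1$, condition (ii) is vacuous, since $D(\varnothing)=\varnothing$. Otherwise $N>1200$, and there are at most $P^M=2^{N/200}$ sets $K'$. By Hoeffding's inequality each violates (ii) with probability at most $e^{-N/32}$. So (ii) fails with probability less than $1/4$.

Suppose that both conditions hold. If the steps end with $|K|\ge M$, the claim follows. Otherwise fewer than $3M<N/8$ arcs are retired and fewer than $N/8$ are active. By (i), $|D(K)|\ge N/4$. By (ii), at least $N/16\ge M$ arcs $e$ lie in $D(K)\cap R$.

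The reserve of such an arc was withdrawn, and no step has touched the arc. Its residual capacity is therefore at least $b(e)P^{-2}\ge\theta(e)P^{-3}$. Every path through it either meets $K$ or has width less than $\theta(e)P^{-4}$. The next reduction deletes it or makes it infinite. This proves the claim.

Since $N>\Phi/(26k)$, the expected number of iterations is $O(k\log^2p)$. Each takes an expected $O(k\log^2p)$ sweeps. ∎

**6. Integer capacities.**

*Proof of Theorem 2a.* Let $v\ge1$ be the value of a maximal flow. We construct an integral flow $g$ such that the network with capacities $c-g$ admits no flow of value above $v/2$. Then $O(\log(pC))$ repetitions leave an integer network with maximal value 0, and the sum of the flows found is dead-end.

Apply Lemma 3 with $\eta=P^{-2}$ and $H=CP^2$. This takes $O(k^2\log^2(pC))$ rounds. Let $W$ be the set of arcs with residual capacity below $\eta$, and put

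$$\Delta(g)=\sum_{u\in W}(c(u)-g(u)).$$

Every $s$–$t$ path meets $W$. So for any flow $g$, the number $\Delta(g)$ bounds the value of every flow under the capacities $c-g$. For the flow just found, $\Delta<1/4$, and its values are multiples of $2^{-B}$, where $B=4\log_2P$. Let $L$ be the least power of 2 with $L\ge8k^2B$. We remove the $B$ fractional bits one at a time.

Suppose that the values of the current flow $g$ are multiples of a power of two $\varepsilon\le1/2$. Call an arc *odd* if $g(u)/\varepsilon$ is odd. Since $\sum_ug(u)\le kv$, there are at most $kv/\varepsilon$ odd arcs. Every vertex other than $s,t$ meets an even number of them, and pairs them up. This splits the odd arcs into undirected trails, each of which is closed or has both ends in $\{s,t\}$.

We divide the trails so that each is either a single piece of at most $2L$ arcs or is cut into pieces of between $L$ and $2L$ arcs. Start from single arcs, and repeat the following $\log_2L$ times on every trail with more than one piece. Match neighbouring pieces maximally, join each unmatched piece to an adjacent pair, and halve the groups that are more than twice the new minimum length. A maximal matching on paths and cycles takes $O(\log^*p)$ exchanges [15]. The trails share no arcs, so the division takes $O(L\log^*p)$ rounds.

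Traverse each piece in one direction, adding $\varepsilon$ on the arcs passed forward and subtracting $\varepsilon$ on those passed backward. Choose the direction that does not increase $\Delta$. The new values are multiples of $2\varepsilon$. They lie in $[0,c]$ because $c$ is integral.

Conservation fails only at the points of cutting, by at most $2\varepsilon$ at each. There are at most $kv/(\varepsilon L)$ such points, so $I(g)\le2kv/L$. Lemma 1 restores conservation, keeps multiples of $2\varepsilon$, and raises $\Delta$ by at most $2k^2v/L\le v/(4B)$.

After $B$ such stages $g$ is integral and $\Delta(g)<1/4+v/4\le v/2$. The stages take $O(k^2\log^2p\,\log^*p)$ rounds in all, and the stated bound follows. ∎

*Proof of Theorem 2b.* Run the deterministic algorithm with two changes. Count in $\Phi$, and admit as targets, only the finite arcs with $c\ge P^{11}$. Round the reserves down to integers.

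The flows $f_\theta$ are multiples of $\theta P^{-11}$, so all flows are integral. Every arc on a path used in the exact step has $b(u)\ge P^{10}$. It retains at least half of its reserve after rounding, which is all that Lemma 5 needs.

Each $e\in A$ still removes an arc of its own part from the count. If $\theta(e)\ge P^{12}$, the saturated arc had capacity at least $\theta(e)/P\ge P^{11}$. If $\theta(e)=P^{11}$, then $e$ itself ends with capacity at most $P^3$.

Hence after $O(k^3\log^3p)$ sweeps every finite capacity is below $P^{11}$. No flow then has value as large as $P^{12}$. Replace $\infty$ by $P^{12}$ and finish by part a). ∎

With shared memory, a sweep takes time $O(k\log p)$ and $O(p)$ operations, and exponents are not needed. Sort the finite capacities, let $\theta_1$ be the least, and let $\theta_{i+1}$ be the least one that is at least $P\theta_i$. These numbers can serve as the scales in §§4–5, with the index $i$ in place of the exponent. A dead-end flow for real capacities is thus found deterministically, by arithmetic and comparisons alone, in time $k^4(\log p)^{O(1)}$ with $pk^3(\log p)^{O(1)}$ operations.

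A single path shows that $\Omega(k)$ rounds are necessary. Whether $(\log p)^{O(1)}$ sweeps always suffice is left open.

## BIBLIOGRAPHY

1. A. V. Karzanov, *Determining the maximal flow in a network by the method of preflows*, Soviet Math. Dokl. 15 (1974), 434–437.
2. E. A. Dinic, *Algorithm for solution of a problem of maximum flow in a network with power estimation*, Soviet Math. Dokl. 11 (1970), 1277–1280.
3. Y. Shiloach and U. Vishkin, *An $O(n^2\log n)$ parallel max-flow algorithm*, J. Algorithms 3 (1982), 128–146.
4. A. V. Goldberg and R. E. Tarjan, *A parallel algorithm for finding a blocking flow in an acyclic network*, Inform. Process. Lett. 31 (1989), 265–271.
5. A. Karczmarz and P. Pilarski, *Strongly polynomial parallel maximum flow revisited*, arXiv:2608.12171 (2026).
6. J. Cheriyan and S. N. Maheshwari, *The parallel complexity of finding a blocking flow in a 3-layer network*, Inform. Process. Lett. 31 (1989), 157–161.
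7. C. Koufogiannakis and N. E. Young, *Distributed algorithms for covering, packing and maximum weighted matching*, Distrib. Comput. 24 (2011), 45–63.
8. Z. Lotker, B. Patt-Shamir and S. Pettie, *Improved distributed approximate matching*, J. ACM 62 (2015), no. 5.
9. E. Cohen, *Approximate max-flow on small depth networks*, SIAM J. Comput. 24 (1995), 579–597.
10. B. Haeupler, D. E. Hershkowitz and T. Saranurak, *Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast*, Proc. STOC 2023; arXiv:2111.01422.
11. J. B. Orlin, *Max flows in $O(nm)$ time, or better*, Proc. STOC 2013, 765–774.
12. M. Luby, *Removing randomness in parallel computation without a processor penalty*, J. Comput. System Sci. 47 (1993), 250–286.
13. K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM 42 (1995), 488–499.
14. M. Fischer, *Improved deterministic distributed matching via rounding*, Distrib. Comput. 33 (2020), 279–291.
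15. R. Cole and U. Vishkin, *Deterministic coin tossing with applications to optimal parallel list ranking*, Inform. and Control 70 (1986), 32–53.
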